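\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Verifying Equilibria of Reputation Games\\ on General Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D. Avis, K. Iwama and D. Paku introduced three games in which the vertices of an undirected graph change their links, keeping at least one, in order to raise their own PageRank. They asked whether Nash equilibria can be recognized in polynomial time on general graphs. We answer this question for all three games.
For the \emph{deletion-model} their algorithm takes $O(2^kn^4)$ arithmetic operations, where $k$ is the largest degree within a biconnected component. We reduce this to $O(n^3+k^9n^2)$, which is polynomial for all graphs. We also compute an exact best response in polynomial time. Both results come from an exact supermodular reformulation of a player's problem.
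For the \emph{request-delete-model}, previously solved only on trees, we verify equilibria of general graphs within the same bound.
For the \emph{add-delete-model} we prove that verification is coNP-complete for every fixed rational jump probability, when the jump distribution is part of the input and is written in binary. The reduction also shows that, for suitable non-uniform jump distributions, this model has connected equilibria that are not complete graphs.
\end{abstract}

\section{Introduction}

The PageRank of Brin and Page \cite{brin} ranks the vertices of a graph by the stationary distribution of a random walk. At each step the walk jumps, with probability $\alpha$, to a vertex drawn from a distribution $\bm q$, and otherwise follows a random link. Hopcroft and Sheldon \cite{hs} turned this ranking into a game on directed graphs, where every vertex picks its outlinks and receives its PageRank as payoff. Best responses in that game are easy to find. The probability of reaching $v$ from another vertex before a jump does not depend on the outlinks of $v$, so $v$ should link to the vertices where this probability is largest.

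Avis, Iwama and Paku \cite{aip} carried the game over to undirected graphs, where deleting an edge removes an inlink as well as an outlink. The probabilities of reaching $v$ then depend on the whole set of edges that $v$ keeps. Their main theorem verifies a Nash equilibrium under edge deletions in $O(2^kn^4)$ time, where $n$ is the number of vertices and $k$ is the largest degree within a biconnected component. The existence of polynomial time algorithms for general graphs is the main algorithmic question that they leave open.

{\bf Motivation.}
Undirected PageRank games are meant to model social networks. Such networks contain dense clusters, and a single clique on $100$ vertices already forces $k\ge 99$. Testing one edge at a time is not a way out: there is an example in \cite{aip} where deleting either of two edges hurts a player and deleting both helps her. We would like to know whether a player can nevertheless tell efficiently that she has nothing to gain, and whether this changes when she needs the consent of another player.

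{\bf Outline of the paper.}
Section \ref{prelim} defines the three models. As in \cite{aip}, a player may not give up all of her links, and time is measured in arithmetic operations.

Section \ref{deletion} contains our main result, on the \emph{deletion-model}. For arbitrary $\alpha$ and $\bm q$, we show in Section \ref{general} that one maximization of a supermodular function decides whether a player can improve. The function obtained directly from the payoff is not supermodular. It becomes so if we let the player keep additional edges without counting them in her degree, and this relaxation does not change the answer. We obtain an $O(n^9)$ time verification algorithm and a polynomial time algorithm for best responses. In Section \ref{blocks} we split the problem at cut vertices and get the bound $O(n^3+k^9n^2)$. This is asymptotically smaller than $2^kn^4$ over the whole range of $k$.

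In the \emph{request-delete-model} a player may also create directed outlinks. An $O(n^3)$ time algorithm for trees is given in \cite{aip}. In Section \ref{request} we reduce verification to the deletion-model, so that both bounds above hold for general graphs.

In the \emph{add-delete-model} a player may combine her deletions with one new edge, provided that its other endpoint gains. An $O(2^{2k}n^5)$ time algorithm is given in \cite{aip}. In Section \ref{adddel} we prove that verification is coNP-complete for each fixed rational $\alpha$, with $\bm q$ given in binary. Avis, Iwama and Paku also asked whether this model has connected equilibria other than complete graphs. Our construction provides them for non-uniform $\bm q$. We do not settle either question about this model for uniform $\bm q$.

{\bf Related work.}
We know of no improvement on the bounds of \cite{aip} for these games. On directed graphs, Cs\'aji, Jungers and Blondel \cite{cjb} maximize the PageRank of a vertex over any set of optional links in polynomial time, using Markov decision processes; see also Fercoq et al.\ \cite{fercoq}. These results do not cover an undirected edge, which ties together discrete choices at two vertices. Chen et al.\ \cite{chen} found equilibria of the directed game that depend on $\alpha$. On undirected graphs, Boldi, Furia and Vigna \cite{bfv} showed that a new edge can lower the PageRank of one endpoint, and Boldi et al.\ \cite{bdfv} showed that it cannot lower both. The latter paper studies the increment caused by one edge, and our Lemma \ref{sign} is a calculation of the same kind for several edges.

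The link between M-matrices and submodularity is known in quadratic optimization with indicator variables, through the work of Atamt\"urk and G\'omez \cite{ag} and of Han, G\'omez and Pang \cite{hgp}. Our objective differs in that the size of the chosen set multiplies a function of that set. We also use several classical tools. The procedure in Lemma \ref{prune} is a form of Chandrasekaran's method for complementarity problems \cite{chandra}. Best responses are found by Dinkelbach's iteration \cite{dinkelbach}, analyzed by a nesting argument in the style of Topkis \cite{topkis}. Section \ref{blocks} uses the principal chain of a supermodular function \cite{fujishige}, computed by the method of Eisner and Severance \cite{es}.

\section{Preliminaries}
\label{prelim}

\subsection{PageRank values}

The input is a simple undirected graph $G=(V,E)$ on $n$ vertices, none of them isolated, a jump probability $0<\alpha<1$, and a distribution $\bm q$ on $V$. We put $\beta=1-\alpha$. We write $\Gamma(v)$ for the neighbours of $v$, $d_v$ for their number, and $\bm 1_S$ for the indicator vector of a set $S$. Inequalities between vectors are entrywise.

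The \emph{potential} $\phi_{uv}$ is the probability that the walk started at $u$ visits $v$ before it first jumps. Thus $\phi_{vv}=1$, and for $u\ne v$ we have $0\le\phi_{uv}\le\beta$ and
\begin{equation}
\label{phi}
d_u\phi_{uv}=\beta\sum_{i\in\Gamma(u)}\phi_{iv}.
\end{equation}
Hopcroft and Sheldon \cite{hs} express the PageRank of $v$ as
\begin{equation}
\label{pi}
\pi_v=\frac{\alpha\sum_{u\in V}q_u\phi_{uv}}{1-\beta\bar\phi_v},
\qquad\text{where}\quad
\bar\phi_v=\frac1{d_v}\sum_{i\in\Gamma(v)}\phi_{iv}.
\end{equation}
Both formulas also hold in directed graphs, with out-neighbours in place of neighbours. If a move of $v$ isolates another vertex $u$, then $\phi_{uv}=0$, as in \cite{aip}.

Let $A$ be the adjacency matrix of $G$, let $D$ be its diagonal matrix of degrees, and put $M_G=D-\beta A$. This matrix is symmetric, its off-diagonal entries are nonpositive, and row $u$ sums to $\alpha d_u>0$. Hence $M_G+X$ has a nonnegative inverse for every nonnegative diagonal matrix $X$, and so do its principal submatrices. The stationarity equations of the walk read
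\begin{equation}
\label{r}
M_G\,\bm r=\alpha\bm q,\qquad \pi_u=d_ur_u .
\end{equation}
With $Z=M_G^{-1}$, equation (\ref{phi}) gives $\phi_{uv}=Z_{uv}/Z_{vv}$. So all potentials and PageRanks of $G$ can be found in $O(n^3)$ time.

\subsection{Undirected PageRank games}

The players are the vertices. The models of \cite{aip} allow a player $v$ the following moves.
\begin{description}
\item[Deletion-model.] She deletes any set of her edges.
\item[Request-delete-model.] She deletes any set of her edges and adds arcs from $v$ to any set of her non-neighbours in $G$.
\item[Add-delete-model.] She deletes any set of her edges and adds at most one edge $vu$ to a non-neighbour $u$. The addition is allowed only if $u$ has a larger PageRank in the resulting graph than in $G$.
\end{description}
In every model $v$ must be left with at least one outlink, and loops are not allowed. She is in \emph{best response} if no move increases her PageRank. The graph is a \emph{Nash equilibrium} if all players are in best response.

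\subsection{Supermodular functions}
\label{super}

A function $F$ on the subsets of a set $N$ is \emph{supermodular} if $F(S\cup S')+F(S\cap S')\ge F(S)+F(S')$ for all $S,S'$. Orlin \cite{orlin} finds a maximizer of such a function in strongly polynomial time $O(|N|^5\mathrm{EO}+|N|^6)$, where $\mathrm{EO}$ is the cost of one evaluation. We will always have $\mathrm{EO}=O(|N|^3)$, so a maximization costs $O(|N|^8)$.

By a \emph{principal chain} of $F$ we mean sets $\emptyset=S_0\subset\dots\subset S_t=N$ and numbers $\lambda_1\le\dots\le\lambda_t$ such that both $S_{i-1}$ and $S_i$ maximize $F(S)+\lambda_i|S|$. We recall how to find one with at most $2|N|$ maximizations \cite{es,fujishige}. By supermodularity, if $\lambda<\lambda'$ then every maximizer for $\lambda$ is contained in every maximizer for $\lambda'$. Start from $\emptyset\subset N$, the maximizers for very small and very large $\lambda$. For two consecutive sets, maximize at the $\lambda$ where their values agree. Either both sets are optimal there, or the maximizer lies strictly between them and we insert it.

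If $F$ is a sum of supermodular functions on disjoint parts of $N$, then a principal chain of $F$ is obtained by merging the steps of the chains of the parts in order of their $\lambda$ values.

\section{Deletion Only Model}
\label{deletion}

In this section we decide whether a given input $G,\alpha,\bm q$ is a Nash equilibrium in the deletion-model. Section \ref{general} gives a polynomial time algorithm, and Section \ref{blocks} refines it in terms of the parameter $k$.

\subsection{General Graphs}
\label{general}

\begin{theorem}
\label{main}
For any $G$, $\alpha$ and $\bm q$, time $O(n^3+\sum_v d_v^8)=O(n^9)$ suffices to decide whether $G$ is a Nash equilibrium in the deletion-model, and to find an improving move for every player who has one. A move that maximizes the PageRank of a given player $v$ can be found in $O(n^3+d_v^9)$ time.
\end{theorem}

We prove the theorem through four lemmas. Fix a player $v$. Let $P$ be the set of her neighbours of degree one, and put
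\[
N=\Gamma(v)\setminus P,\qquad U=V\setminus(P\cup\{v\}).
\]
The induced graph $G[U]$ has no isolated vertex. Let $M=M_{G[U]}$, let $\bar{\bm d}$ be the degree vector of $G[U]$, and let $\bar{\bm q}$ be the restriction of $\bm q$ to $U$. Note that $M\bm 1=\alpha\bar{\bm d}$. For $S\subseteq N$ let $X_S$ be the diagonal matrix with diagonal $\bm 1_S$.

Suppose that $v$ keeps her edges to $S\subseteq N$ and $P'\subseteq P$, and let $s=|S|+|P'|\ge1$. The potential towards $v$ is $\beta$ on $P'$ and $0$ on $P\setminus P'$. By (\ref{phi}), on $U$ it is the vector
\begin{equation}
\label{phiS}
\bm\phi^S=\beta(M+X_S)^{-1}\bm 1_S .
\end{equation}
Put $b(S)=\bar{\bm d}^T\bm\phi^S\ge0$. Adding the rows of $(M+X_S)\bm\phi^S=\beta\bm 1_S$ gives $\sum_{i\in S}\phi^S_i=\beta|S|-\alpha b(S)$. So the potentials of the neighbours that are kept sum to $\beta s-\alpha b(S)$. As $1-\beta^2=\alpha(1+\beta)$, formula (\ref{pi}) gives $v$ the payoff
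\[
\frac{q_v+\beta\sum_{i\in P'}q_i+\bar{\bm q}^T\bm\phi^S}{1+\beta+\beta b(S)/s}.
\]
This does not decrease when $P'$ grows, so from now on $P'=P$. With
\[
s(S)=|P|+|S|,\qquad a(S)=q_v+\beta\sum_{i\in P}q_i+\bar{\bm q}^T\bm\phi^S ,
\]
the payoff of a set $S\subseteq N$ with $s(S)\ge1$ is
\begin{equation}
\label{payoff}
\pi(S)=\frac{s(S)\,a(S)}{(1+\beta)s(S)+\beta b(S)} .
\end{equation}

To compare this with a threshold $\theta\ge0$, define for $R\subseteq N$ and $s\ge0$
\[
W_\theta(R,s)=s\bigl(a(R)-(1+\beta)\theta\bigr)-\beta\theta\, b(R).
\]
Then $\pi(S)>\theta$ if and only if $W_\theta(S,s(S))>0$.

The function $W_\theta(S,s(S))$ need not be supermodular. For example, let $v$ lie on a triangle and have four neighbours of degree one. Let $\alpha=1/2$, and let $\bm q$ put mass $1/2$ on each of the other two vertices of the triangle. For $|S|=0,1,2$ the pair $(a,b)$ is $(0,0)$, $(3/14,3/7)$, $(1/3,2/3)$. The second difference of $W_\theta(S,s(S))$ is $(2\theta-3)/21$, which is negative for all $\theta\le1$.

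We therefore work with the relaxation
\[
F_\theta(S,s)=\max_{S\subseteq R\subseteq N}W_\theta(R,s),
\qquad
f_\theta(S)=F_\theta(S,s(S)).
\]
The first lemma shows that it gives the right answer.

\begin{lemma}
\label{exact}
Player $v$ has a move with payoff greater than $\theta$ if and only if $\max f_\theta>0$. In that case every maximizer $S$ of $f_\theta$ has $s(S)\ge1$ and $\pi(S)>\theta$.
\end{lemma}
\begin{proof}
If $\pi(S)>\theta$ then $f_\theta(S)\ge W_\theta(S,s(S))>0$. Conversely, let $S$ be a maximizer with $f_\theta(S)=W_\theta(R,s(S))>0$, where $R\supseteq S$. Since $\theta b(R)\ge0$, we have $s(S)\ge1$ and $a(R)>(1+\beta)\theta$. If $R\ne S$, then
\[
f_\theta(R)\ge W_\theta(R,s(R))>W_\theta(R,s(S))=f_\theta(S),
\]
which is impossible. So $R=S$ and $\pi(S)>\theta$.
\end{proof}

Next we evaluate $F_\theta$. For $\bm w\in\mathbb R^U$ let $\bm y(R,\bm w)=(M+X_R)^{-1}\bm w$. Adding rows as before gives $\bm 1_R^T\bm y=\bm 1^T\bm w-\alpha\bar{\bm d}^T\bm y$. Now take
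\[
\bm w=\bm w(s,\theta)=s\bar{\bm q}-\beta\theta\bar{\bm d},
\qquad
c_\theta=a(\emptyset)-(1+\beta)\theta .
\]
Then $W_\theta(R,s)=sc_\theta+\bm w^T\bm\phi^R$. Since $M$ is symmetric, (\ref{phiS}) yields
\begin{equation}
\label{Wy}
W_\theta(R,s)=sc_\theta+\beta\,\bm 1_R^T\bm y(R,\bm w)
=sc_\theta+\beta\,\bm 1^T\bm w-\alpha\beta\,\bar{\bm d}^T\bm y(R,\bm w).
\end{equation}
Thus we want $\bm y(R,\bm w)$ to be small. One set $R$ minimizes all of its entries at once.

\begin{lemma}
\label{prune}
For $S\subseteq N$ and $\bm w\in\mathbb R^U$, let $\hat{\bm y}(S,\bm w)$ be the entrywise minimum of $\bm y(R,\bm w)$ over $S\subseteq R\subseteq N$, and let
\[
R(S,\bm w)=S\cup\{i\in N:\hat y_i(S,\bm w)\ge0\}.
\]
Then $\hat{\bm y}(S,\bm w)=\bm y(R(S,\bm w),\bm w)$. Both $\hat{\bm y}(S,\bm w)$ and $R(S,\bm w)$ are nondecreasing in $S$ and in $\bm w$.
\end{lemma}
\begin{proof}
We omit the argument $\bm w$. For any $R,R'\subseteq N$,
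\begin{equation}
\label{resolvent}
\bm y(R')-\bm y(R)=(M+X_{R'})^{-1}(X_R-X_{R'})\,\bm y(R).
\end{equation}
Start with $R=N$, and as long as some $i\in R\setminus S$ has $y_i(R)<0$, remove it from $R$. By (\ref{resolvent}), no entry of $\bm y$ increases in such a step. So the final set $R$ has $y_i(R)<0$ on $N\setminus R$ and $y_i(R)\ge0$ on $R\setminus S$. For every $R'\supseteq S$ the vector $(X_R-X_{R'})\bm y(R)$ is then nonnegative, and (\ref{resolvent}) gives $\bm y(R')\ge\bm y(R)$. Hence $\bm y(R)=\hat{\bm y}(S)$ and $R=R(S)$.

Enlarging $S$ shrinks the family over which the minimum is taken, and each $\bm y(R,\bm w)$ is nondecreasing in $\bm w$. This gives the monotonicity of $\hat{\bm y}$, and with it that of $R(S,\bm w)$.
\end{proof}

By (\ref{Wy}), the maximum that defines $F_\theta(S,s)$ is attained at $R(S,\bm w)$, and
\begin{equation}
\label{Fy}
F_\theta(S,s)=sc_\theta+\beta\,\bm 1^T\bm w-\alpha\beta\,\bar{\bm d}^T\hat{\bm y}(S,\bm w),
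\qquad \bm w=\bm w(s,\theta).
\end{equation}
The following inequality is the central step. It lets the right-hand side $\bm w$ vary along with the set, which is how we absorb the factor $s(S)$.

\begin{lemma}
\label{four}
Let $S_1,S_2\subseteq N$, $S_\wedge=S_1\cap S_2$ and $S_\vee=S_1\cup S_2$. Let $\bm w^\wedge\le\bm w^1,\bm w^2\le\bm w^\vee$ satisfy $\bm w^\wedge+\bm w^\vee=\bm w^1+\bm w^2$. Then the vectors $\bm y^j=\hat{\bm y}(S_j,\bm w^j)$ satisfy
\[
\bm y^\wedge+\bm y^\vee\le\bm y^1+\bm y^2 .
\]
\end{lemma}
\begin{proof}
Write $t^+=\max(t,0)$. By Lemma \ref{prune} we have $\bm y^\wedge\le\bm y^1,\bm y^2\le\bm y^\vee$, and $M\bm y^j+\bm h^j=\bm w^j$, where
\[
h^j_i=
\begin{cases}
y^j_i & i\in S_j,\\
(y^j_i)^+ & i\in N\setminus S_j,\\
0 & i\in U\setminus N.
\end{cases}
\]
Suppose that $\bm z=\bm y^\wedge+\bm y^\vee-\bm y^1-\bm y^2$ has a positive entry, and let $z_i$ be its largest entry. Then $(M\bm z)_i\ge\alpha\bar d_iz_i>0$. The vectors $\bm w^j$ cancel in $M\bm z$, so
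\begin{equation}
\label{contra}
h^\vee_i-h^1_i<h^2_i-h^\wedge_i .
\end{equation}
In particular $i\in N$. On the other hand, $z_i>0$ says that
\begin{equation}
\label{gap}
y^\vee_i-y^1_i>y^2_i-y^\wedge_i\ge0 .
\end{equation}

If $i\in S_1$, the left side of (\ref{contra}) equals $y^\vee_i-y^1_i$. Moreover $i$ lies in both or in neither of $S_2$ and $S_\wedge$, so the right side is at most $y^2_i-y^\wedge_i$. This contradicts (\ref{gap}). The case $i\in S_2$ is symmetric.

Finally let $i\in N\setminus S_\vee$. The function $t^+$ is convex and nondecreasing, and $y^1_i\ge y^\wedge_i$. So (\ref{gap}) gives $(y^\vee_i)^+-(y^1_i)^+\ge(y^2_i)^+-(y^\wedge_i)^+$, which contradicts (\ref{contra}).
\end{proof}

\begin{lemma}
\label{supermod}
For fixed $s$ and $\theta$ the function $F_\theta(\cdot,s)$ is supermodular. For $\theta\le\theta'$ and $S,S'\subseteq N$,
\begin{equation}
\label{param}
f_\theta(S\cup S')+f_{\theta'}(S\cap S')\ge f_\theta(S)+f_{\theta'}(S')+(1+\beta)(\theta'-\theta)|S'\setminus S| .
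\end{equation}
In particular $f_\theta$ is supermodular.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{Fy}) and Lemma \ref{four} with four equal vectors $\bm w^j$. For (\ref{param}), take $S_1=S$, $S_2=S'$ and
\begin{align*}
\bm w^1&=\bm w(s(S),\theta), & \bm w^\vee&=\bm w(s(S\cup S'),\theta),\\
\bm w^2&=\bm w(s(S'),\theta'), & \bm w^\wedge&=\bm w(s(S\cap S'),\theta').
\end{align*}
The vector $\bm w(s,\theta)$ is linear in $(s,\theta)$, nondecreasing in $s$ and nonincreasing in $\theta$, so Lemma \ref{four} applies. Expand $f_\theta(S\cup S')+f_{\theta'}(S\cap S')-f_\theta(S)-f_{\theta'}(S')$ by (\ref{Fy}). The terms $\bm 1^T\bm w$ cancel, and the terms with $\hat{\bm y}$ have a nonnegative sum. The remaining terms add up to $(c_\theta-c_{\theta'})|S'\setminus S|$.
\end{proof}

We can now describe the algorithms. To test $v$, maximize $f_\theta$ for $\theta=\pi(N)$, her current payoff. By Lemma \ref{exact}, she is in best response if the maximum is at most zero, and otherwise the maximizer is an improving move.

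To find her best move, repeat this step, each time replacing $\theta$ by the payoff of the maximizer just found, until the maximum is at most zero. By Lemma \ref{exact} the last value of $\theta$ is the optimal payoff. Let $S$ and $S'$ be the maximizers in two consecutive rounds with positive maximum, for thresholds $\theta<\theta'$. The left side of (\ref{param}) is at most $f_\theta(S)+f_{\theta'}(S')$, so $S'\subseteq S$. Also $S'\ne S$, because $\pi(S')>\theta'=\pi(S)$. Hence there are $O(d_v)$ rounds.

It remains to bound the cost of an evaluation. We compute $Z=M_G^{-1}$ and $Z\bm q$ once, in $O(n^3)$ time. Deleting row and column $v$ from $M_G$ leaves a block diagonal matrix, whose blocks are $M+X_N$ on $U$ and the identity on $P$. So $K=(M+X_N)^{-1}$ satisfies, for $i,j\in U$,
\[
K_{ij}=Z_{ij}-\frac{Z_{iv}Z_{vj}}{Z_{vv}},\qquad
(K\bar{\bm q})_i=(Z\bm q)_i-\frac{Z_{iv}(Z\bm q)_v}{Z_{vv}} .
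\]
Also $\alpha K\bar{\bm d}=\bm 1-K\bm 1_N$. Thus the entries of $K$, $K\bar{\bm q}$ and $K\bar{\bm d}$ indexed by $N$ cost $O(d_v^2)$ time, and they give $\bm y(N,\bm w)$ on $N$.

The procedure in the proof of Lemma \ref{prune} makes at most $|N|$ removals. If $K'=(M+X_R)^{-1}$ has $i$th column $\bm k$, then removing $i$ from $R$ adds $\bm k\bm k^T/(1-K'_{ii})$ to $K'$, and adds $y_i\bm k/(1-K'_{ii})$ to $\bm y$. Only entries indexed by $N$ are needed, both here and in the first expression in (\ref{Wy}). So $F_\theta(S,s)$ is evaluated in $O(|N|^3)$ time. The same updates, with $\bar{\bm q}$ and $\bar{\bm d}$ in place of $\bm w$, give $a(S)$ and $b(S)$. A maximization therefore takes $O(d_v^8)$ time, and Theorem \ref{main} follows.

For rational input, every threshold is a PageRank in a subgraph of $G$, and all evaluations come from inverses of the matrices $M_G$ and $M+X_R$. These numbers have polynomial length, so the algorithms are polynomial in the bit model too.

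\subsection{Graphs with Cut Vertices}
\label{blocks}

Let $k=k(G)$ be the largest degree of a vertex within a biconnected component of $G$. A bridge counts as such a component, so trees have $k=1$. A cut vertex may have degree much larger than $k$.

\begin{theorem}
\label{thmk}
For any $G$, $\alpha$ and $\bm q$, time $O(n^3+k^9n^2)$ suffices to decide whether $G$ is a Nash equilibrium in the deletion-model, and to find an improving move for every player who has one.
\end{theorem}

We keep the notation above, with $\theta=\pi(N)$, and assume $N\ne\emptyset$, since otherwise $v$ is in best response. The function $f_\theta$ does not split over the components of $G[U]$, because they interact through $s(S)$. The next lemma allows us to fix this number.

\begin{lemma}
\label{chain}
Let $S^*$ maximize $f_\theta$ and let $s=s(S^*)$. Then every principal chain of $F_\theta(\cdot,s)$ contains a maximizer of $f_\theta$.
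\end{lemma}
\begin{proof}
Choose consecutive members $S^-\subset S^+$ of the chain and $\mu\in[0,1]$ with $(1-\mu)|S^-|+\mu|S^+|=|S^*|$. For some $\lambda$ both members maximize $F_\theta(S,s)+\lambda|S|$. Comparing each with $S^*$ and averaging gives
\[
(1-\mu)F_\theta(S^-,s)+\mu F_\theta(S^+,s)\ge F_\theta(S^*,s)=f_\theta(S^*).
\]
Let $R^\pm=R(S^\pm,\bm w(s,\theta))$. Then $R^-\subseteq R^+$ by Lemma \ref{prune}. For any $R\subseteq R'\subseteq N$, equation (\ref{phiS}) gives
\begin{equation}
\label{mono}
\bm\phi^{R'}-\bm\phi^{R}=(M+X_{R'})^{-1}X_{R'\setminus R}\,(\beta\bm 1-\bm\phi^R)\ge\bm 0 ,
\end{equation}
so $a(R^-)\le a(R^+)$. Furthermore,
\[
f_\theta(S^\pm)\ge W_\theta(R^\pm,s(S^\pm))
=F_\theta(S^\pm,s)+(|S^\pm|-|S^*|)\bigl(a(R^\pm)-(1+\beta)\theta\bigr).
\]
Averaging these two inequalities, we get
\begin{align*}
(1-\mu)f_\theta(S^-)+\mu f_\theta(S^+)
&\ge f_\theta(S^*)+\mu(|S^+|-|S^*|)\bigl(a(R^+)-a(R^-)\bigr)\\
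&\ge f_\theta(S^*).
\end{align*}
So $S^-$ or $S^+$ is a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmk}]
For each $s=|P|,\dots,d_v$ we compute a principal chain of $F_\theta(\cdot,s)$, and the payoff $\pi(S)$ of each member with $s(S)\ge1$. By Lemmas \ref{exact} and \ref{chain}, if $v$ can improve then one of these payoffs exceeds $\theta$.

Let $N_1,N_2,\dots$ be the nonempty intersections of $N$ with the components of $G[U]$. Any two edges from $v$ to $N_j$ lie on a common cycle, so $|N_j|\le k$. The matrix $M$ is block diagonal over these components. Hence, up to constants, each of $a(S)$, $b(S)$ and $F_\theta(S,s)$ is a sum of functions of the sets $S\cap N_j$. The $j$th summand is evaluated as before in $O(|N_j|^3)$ time, and the summands of $F_\theta(\cdot,s)$ are supermodular.

By Section \ref{super}, the chains of the summands take $O(\sum_j|N_j|^9)=O(k^8d_v)$ time. Merging them takes $O(d_v\log n)$ time, and we maintain $a$ and $b$ along the merged chain to obtain the payoffs (\ref{payoff}). So player $v$ costs $O((k^8+\log n)d_v^2)$ time.

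The orders of the biconnected components of $G$ sum to less than $2n$. Therefore $\sum_vd_v\le2kn$ and $\sum_vd_v^2\le2kn^2$. The matrix $Z$ and the sets $N_j$ of all players take $O(n^3)$ time. The total is $O(n^3+k^9n^2+kn^2\log n)$, and the last term is absorbed because $k\log n\le k^2+\log^2n$.
\end{proof}

\section{Request-Delete Model}
\label{request}

A move in this model combines deletions with new outlinks. We show that for verification the two can be tested separately.

\begin{lemma}
\label{separate}
A player $v$ is in best response in the request-delete-model if and only if
\begin{enumerate}
\item[(i)] she is in best response in the deletion-model, and
\item[(ii)] $\pi_v(\phi_{uv}-\bar\phi_v)\le0$ in $G$ for every non-neighbour $u\ne v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (i) is clearly necessary. New outlinks of $v$ do not change any potential towards $v$. If (ii) fails for $u$, then $\pi_v>0$ and the single arc $vu$ increases $\bar\phi_v$. By (\ref{pi}) it increases $\pi_v$.

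Now assume (i) and (ii), and let $\theta=\pi_v$. For $S\subseteq\Gamma(v)$ let $\phi_{uv}(S)$ be the potentials when $v$ keeps exactly her edges to $S$, and put
\[
g_u(S)=\alpha\sum_{x\in V}q_x\phi_{xv}(S)+\beta\theta\,\phi_{uv}(S)-\theta .
\]
By (\ref{pi}), keeping $S$ and adding arcs to a set $Q$ of non-neighbours is an improving move if and only if $\sum_{u\in S\cup Q}g_u(S)>0$.

Deletions do not increase any potential towards $v$. This is (\ref{mono}) on $U$, and it is clear on $P$. So for every non-neighbour $u$,
\[
g_u(S)\le g_u(\Gamma(v))=\beta\theta(\phi_{uv}-\bar\phi_v)\le0,
\]
where the equality is (\ref{pi}). An improving move would therefore have $\sum_{u\in S}g_u(S)>0$. Then $S$ is nonempty and is an improving move without $Q$, contrary to (i).
\end{proof}

\begin{theorem}
\label{thmrequest}
For any $G$, $\alpha$ and $\bm q$, time $O(\min\{n^9,\,n^3+k^9n^2\})$ suffices to decide whether $G$ is a Nash equilibrium in the request-delete-model, and to find an improving move if it is not.
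\end{theorem}
\begin{proof}
Test (i) by Theorem \ref{main} or Theorem \ref{thmk}. Given $Z$, condition (ii) is tested for all players in $O(n^2)$ time. A violation of either condition supplies an improving move.
\end{proof}

\section{Add-Delete Model}
\label{adddel}

In this model a move that adds an edge must satisfy two players. Deletions that hurt $v$ may help $u$, and so $v$ can use them to obtain the consent of $u$. She must give up enough for $u$ to gain, but not so much that she loses. We use this to encode a partition problem.

\begin{theorem}
\label{hard}
Fix a rational $\alpha\in(0,1)$. Given $G$ and a rational distribution $\bm q$ in binary, it is coNP-complete to decide whether $G$ is a Nash equilibrium in the add-delete-model. This holds even if $\bm q$ is strictly positive and $G$ is the union of two intersecting cliques.
\end{theorem}

An improving move can be checked in polynomial time, so the problem is in coNP. For hardness we need two estimates of the effect of a move.

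Let $G'$ be a graph on $V$ without isolated vertices. Let $\bm r$ and $\bm r+\bm\delta$ be the solutions of (\ref{r}) for $G$ and $G'$. Then
\begin{equation}
\label{delta}
M_{G'}\bm\delta=\bm\sigma,\qquad\text{where}\quad\bm\sigma=(M_G-M_{G'})\bm r .
\end{equation}
An added edge $xi$ contributes $\beta r_i-r_x$ to $\sigma_x$ and $\beta r_x-r_i$ to $\sigma_i$. A deleted edge contributes the negatives of these amounts. We write $d'$ and $\Gamma'$ for degrees and neighbours in $G'$.

\begin{lemma}
\label{sign}
Suppose that $G-x$ has minimum degree at least $\mu\ge1$. Let $G'$ arise by adding edges from $x$ to $T^+$ and deleting the edges from $x$ to $T^-$, with $d'_x\ge1$. Then the change in the PageRank of $x$ has the sign of $\sum_{i\in T^+}\omega_i-\sum_{i\in T^-}\omega_i$, for some numbers $\omega_i$ with
\[
|\omega_i-\beta r_i|\le\frac{r_i+r_x}{\alpha\mu}.
\]
\end{lemma}
\begin{proof}
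Let $\bm\phi$ be the vector of potentials towards $x$ in $G'$, and let $\bar\phi$ be its average on $\Gamma'(x)$. Write $\sum^\pm$ for the sum over $T^+$ minus the sum over $T^-$. By (\ref{phi}), $M_{G'}\bm\phi=d'_x(1-\beta\bar\phi)\bm 1_{\{x\}}$. Multiplying (\ref{delta}) by $\bm\phi^T$ gives
\[
d'_x(1-\beta\bar\phi)\delta_x=\sum\nolimits^\pm\bigl(\beta r_i-r_x+\phi_i(\beta r_x-r_i)\bigr).
\]
The change in PageRank is $d'_x\delta_x+\sum^\pm r_x$. Its product with $1-\beta\bar\phi>0$ is therefore $\sum^\pm\omega_i$, where
\[
\omega_i=(\beta-\phi_i)r_i+\beta(\phi_i-\bar\phi)r_x .
\]
Let $j\ne x$ have the largest potential, and let $\mu_j$ be its degree in $G-x$. Then (\ref{phi}) gives $\mu_j\phi_j\le\beta(1+\mu_j\phi_j)$. Hence $\bar\phi$ and all $\phi_i$ with $i\ne x$ lie in $[0,1/(\alpha\mu)]$, and the bound follows.
\end{proof}

We reduce from the following problem. Given integers $z_1,\dots,z_m$ with sum zero and $m$ even, do some $m/2$ of them have sum zero? It is NP-hard by a reduction from {\sc Partition} \cite{gj}: pad the list with zeros to an even length $m$ that is at least twice the original length, multiply each entry by $m$, and subtract the original total from each entry. The padding also lets us assume that $m$ exceeds any given constant depending on $\alpha$.

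The graph $G$ has three classes of vertices, $H$, $C$ and $L$, with
\[
|H|=m^2,\qquad C=\{1,\dots,m\},\qquad |L|=\ell .
\]
The sets $H\cup C$ and $C\cup L$ are cliques, and there are no other edges. Put $h=m^2+m$, so that the vertices of $H$ have degree $h-1$.

Constants in asymptotic notation depend only on $\alpha$. We write $O^*(t)$ for a quantity of absolute value at most $m^ct$ whenever $\ell\ge m^c$, for such a constant $c$. We take $\ell=m^{c_0}$, where the integer constant $c_0$ is large enough for the finitely many estimates below.

Let $u\in H$, $v\in L$ and $T\subseteq\Gamma(v)$. Let $G_T$ arise from $G$ by adding $uv$ and deleting the edges from $v$ to $T$. For an arbitrary $\bm r\in\mathbb R^V$, define $\bm\delta$ by (\ref{delta}) with $G'=G_T$, and put
\[
g_x(T;\bm r)=d'_x(r_x+\delta_x)-d_xr_x\qquad(x=u,v).
\]
This is linear in $\bm r$. When $\bm r$ solves (\ref{r}), it is the gain in PageRank of $x$.

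Let $B$ be the principal submatrix of $M_{G_T}$ on $H$, which does not depend on $T$. Put $\kappa=(B^{-1})_{uu}$ and $\kappa'=(B^{-1}\bm 1)_u$. The matrix $B^{-1}$ is nonnegative with row sums $O(1)$, so $\kappa\le\kappa'=O(1)$. Taking the Schur complement of $H\setminus\{u\}$ gives
\begin{equation}
\label{kappa}
\kappa=\frac1{h-\xi},\qquad\text{where}\quad
\xi=\frac{\beta^2(m^2-1)}{h-1-\beta(m^2-2)}=\Theta(1).
\end{equation}

\begin{lemma}
\label{expand}
If $|T|\le m^3$ and all $|r_x|\le1$, then
\begin{align}
g_v(T;\bm r)&=\beta\Bigl(r_u+\kappa(\beta r_v-r_u)-\sum_{i\in T}r_i\Bigr)+O^*(\ell^{-1}),\label{gv}\\
g_u(T;\bm r)&=r_u+h\kappa(\beta r_v-r_u)+\frac{h\beta}{\ell}\Bigl(\Lambda+\sum_{i\in T}\chi_i\Bigr)+O^*(\ell^{-2}).\label{gu}
\end{align}
Here $\Lambda$ is a linear form in $r_u,r_v$ that has coefficients $O^*(1)$ and does not depend on $T$, and
\[
\chi_i=
\begin{cases}
\kappa(r_v-\beta r_i) & i\in L,\\
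\kappa(r_v-\beta r_i)+\kappa'(r_i-\beta r_v) & i\in C.
\end{cases}
\]
\end{lemma}
\begin{proof}
The vector $\bm\sigma$ vanishes outside $T\cup\{u,v\}$. We have $\sigma_i=r_i-\beta r_v$ for $i\in T$, and
\[
\sigma_u=\beta r_v-r_u,\qquad
\sigma_v=\beta r_u-r_v+\sum_{i\in T}(r_v-\beta r_i).
\]
All of these are $O^*(1)$. Every vertex of $C\cup L$ has degree $\ell+O^*(1)$ in $G_T$. For any $Y\subseteq V$, the row of (\ref{delta}) at which $|\delta_x|$ is largest on $Y$ shows that
\[
\max_{x\in Y}|\delta_x|\le\max_{x\in Y}\frac1{\alpha d'_x}\Bigl(|\sigma_x|+\sum_{y\in\Gamma'(x)\setminus Y}|\delta_y|\Bigr).
\]
We use this three times. With $Y=V$ it gives $\delta_x=O^*(1)$ everywhere. With $Y=C\cup L$ it then gives $\delta_x=O^*(\ell^{-1})$ on $C\cup L$. On $Y=L\setminus(T\cup\{v\})$ the vector $\bm\sigma$ vanishes and all outside neighbours lie in $C\cup T\cup\{v\}$, so $\delta_x=O^*(\ell^{-2})$ there. Together,
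\begin{equation}
\label{small}
\sum_{x\in C\cup L}|\delta_x|=O^*(\ell^{-1}).
\end{equation}

The rows of (\ref{delta}) indexed by $H$ say that $B\bm\delta_H=(\sigma_u+\beta\delta_v)\bm 1_{\{u\}}+\beta(\sum_{i\in C}\delta_i)\bm 1$. Hence
\begin{equation}
\label{du}
\delta_u=\kappa\sigma_u+\beta\kappa\delta_v+\beta\kappa'\sum_{i\in C}\delta_i .
\end{equation}
By (\ref{small}) and the symmetry of $B$, we get $\delta_u=\kappa\sigma_u+O^*(\ell^{-1})$ and $\sum_{x\in H}\delta_x=\kappa'\sigma_u+O^*(\ell^{-1})$. The rows of $v$ and of $i\in C$ now give
\[
\ell\delta_v=\sigma_v+\beta\kappa\sigma_u+O^*(\ell^{-1}),\qquad
\ell\delta_i=\sigma_i+\beta\kappa'\sigma_u+O^*(\ell^{-1}).
\]
Substitute these in (\ref{du}) and use $g_u=r_u+h\delta_u$. This yields (\ref{gu}) with
\[
\Lambda=\kappa(\beta r_u-r_v)+\beta(\kappa^2+m\kappa'^2)\sigma_u .
\]
Finally, row $v$ of $M_{G_T}(\bm r+\bm\delta)=M_G\bm r$ says that
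\[
g_v=\beta\Bigl(r_u-\sum_{i\in T}r_i+\sum_{x\in\Gamma'(v)}\delta_x\Bigr).
\]
The last sum is $\kappa\sigma_u+O^*(\ell^{-1})$ by (\ref{small}), which gives (\ref{gv}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We first choose $\bm r$ and then derive $\bm q$ from it. Call $T$ \emph{balanced} if $T\subseteq C$ and $|T|=m/2$. Regard $\bm z$ as a vector supported on $C$, and write $z(T)=\sum_{i\in T}z_i$.

\emph{Step 1: balanced moves.}
All triples $(u,v,T)$ with $T$ balanced are equivalent under automorphisms of $G$. The graph $G_T$ is invariant under permutations of $T$ and of $C\setminus T$. So there are numbers $\tau_u,\tau_v$, independent of the triple, such that every $\bm z$ supported on $C$ with sum zero satisfies
\[
g_v(T;\bm z)=-\tau_v\,z(T),\qquad g_u(T;\bm z)=\tau_u\,z(T).
\]
Apply Lemma \ref{expand} to $\bm 1_{\{i\}}-\bm 1_{\{j\}}$ with $i\in T$ and $j\in C\setminus T$. This gives
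\[
\tau_v=\beta+O^*(\ell^{-1}),\qquad
\tau_u=\frac{h\beta}{\ell}(\kappa'-\beta\kappa)+O^*(\ell^{-2}).
\]
Both are positive, since $h(\kappa'-\beta\kappa)\ge\alpha h\kappa\ge\alpha$.

Let $\varepsilon=1/(\ell(1+\max_i|z_i|))$ and $\bm r^0=\bm 1_H+\gamma\bm 1_C+\rho\bm 1_L$. We choose $\gamma$ and $\rho$ so that, for balanced $T$,
\begin{equation}
\label{tune}
g_v(T;\bm r^0)=\tau_v\varepsilon/2,\qquad g_u(T;\bm r^0)=\tau_u\varepsilon/2 .
\end{equation}
These are two linear equations in $\gamma,\rho$. By Lemma \ref{expand}, applied to $\bm 1_H$, $\bm 1_C$ and $\bm 1_L$, their coefficients and constant terms are within $O^*(\ell^{-1})$ of those of
\[
\beta\bigl(1+\kappa(\beta\rho-1)-m\gamma/2\bigr)=0,\qquad 1+h\kappa(\beta\rho-1)=0 .
\]
This system is triangular, and the inverse of its matrix has entries $O(1)$. So (\ref{tune}) has a unique solution, and by (\ref{kappa})
\[
\rho=\frac{\xi}{\beta h}+O^*(\ell^{-1})=\Theta(m^{-2}),\qquad
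\gamma=\frac2m\Bigl(1-\frac1h\Bigr)+O^*(\ell^{-1})=\Theta(m^{-1}).
\]
Put $\bm r=\bm r^0+\varepsilon\bm z$. For balanced $T$ we then have exactly
\begin{equation}
\label{balanced}
g_v(T;\bm r)=\tau_v\varepsilon\bigl(\tfrac12-z(T)\bigr),\qquad
g_u(T;\bm r)=\tau_u\varepsilon\bigl(\tfrac12+z(T)\bigr).
\end{equation}
As $z(T)$ is an integer, both are positive if and only if $z(T)=0$.

\emph{Step 2: the distribution.}
The entries of $\bm r$ are $1$ on $H$, $\gamma+O(\ell^{-1})$ on $C$, and $\rho$ on $L$, so they lie in $[\rho,1]$. For $x\in H$ we have $(M_G\bm r)_x\ge\alpha d_x>0$. For $x\in C\cup L$ we have $d_x\ge\ell$, and so
\[
(M_G\bm r)_x\ge\ell\rho-\beta\ell\rho-h>0 .
\]
Let $\bm q$ be $M_G\bm r$ scaled to have sum one. The solution of (\ref{r}) is a positive multiple of $\bm r$, so we may use $\bm r$ to find the sign of any gain. All numbers above are computed exactly from a constant number of rational linear systems of polynomial size. The construction thus takes polynomial time.

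\emph{Step 3: the form of an improving move.}
Apply Lemma \ref{sign} to a move of any player $x$, with $\mu=h-2=\Theta(m^2)$. There are no edges between $H$ and $L$, so $r_x=O(m)\,r_i$ for every edge $xi$ of $G$. Every deleted edge therefore has
\[
\omega_i\ge\beta r_i-O(m^{-1})\,r_i\ge\beta r_i/2>0 .
\]
So a move consisting only of deletions never improves. The players in $C$ have no other moves.

Suppose that $u\in H$ improves by a move that adds an edge to $v\in L$. Then $\omega_v=O(m^{-2})$, while a deleted edge would have $\omega_i=\Omega(m^{-1})$. Hence $u$ deletes nothing, and both $u$ and $v$ gain in $G_\emptyset$.

Suppose that $v\in L$ improves by adding an edge to $u\in H$ and deleting her edges to $T$. Then $\omega_u=O(1)$, while $\omega_i\ge\beta\rho/2$ for $i\in T$. Hence $|T|=O(m^2)$, and so $|T|\le m^3$.

It follows that $G$ fails to be an equilibrium if and only if $g_u(T;\bm r)>0$ and $g_v(T;\bm r)>0$ for some $u\in H$, $v\in L$ and $T\subseteq\Gamma(v)$ with $|T|\le m^3$.

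\emph{Step 4: unbalanced moves.}
Let $|T|\le m^3$, and put $p=|T\cap L|$ and $t=m/2-|T\cap C|$. Suppose that $T$ is not balanced, so that $(p,t)\ne(0,0)$. By (\ref{balanced}), a balanced set $T_0$ has $g_v(T_0;\bm r)=O^*(\ell^{-1})$ and $g_u(T_0;\bm r)=O^*(\ell^{-2})$. Subtracting the expansions of Lemma \ref{expand} for $T$ and $T_0$ gives
\begin{align*}
g_v(T;\bm r)&=\beta(t\gamma-p\rho)+O^*(\ell^{-1}),\\
g_u(T;\bm r)&=\frac{h\beta}{\ell}\bigl(p\alpha\kappa\rho-t\chi+O^*(\ell^{-1})\bigr),
\end{align*}
where
\[
\chi=\kappa(\rho-\beta\gamma)+\kappa'(\gamma-\beta\rho)\ge\alpha\kappa(\gamma+\rho)
\]
because $\kappa'\ge\kappa$ and $\gamma>\rho$. If $t\le0$, then $t\gamma-p\rho\le-\rho$, and $v$ loses. If $t\ge1$ and $v$ gains, then $p\rho\le t\gamma+O^*(\ell^{-1})$. In that case
\[
p\alpha\kappa\rho-t\chi\le-\alpha\kappa\rho+O^*(\ell^{-1}).
\]
Since $\kappa\rho=\Theta(m^{-4})$, player $u$ loses.

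So both players can gain only when $T$ is balanced. By (\ref{balanced}), $G$ is a Nash equilibrium if and only if no $m/2$ of the numbers $z_i$ have sum zero.
\end{proof}

\subsection{$\alpha$-sensitive equilibria}

An equilibrium is \emph{$\alpha$-sensitive} if it ceases to be an equilibrium for some other jump probability. Avis, Iwama and Paku \cite{aip} proved that a connected graph which is an add-delete equilibrium for all $\alpha$ must be complete. They left open whether any other connected graph is an equilibrium for even one value of $\alpha$.

\begin{corollary}
For every rational $\alpha\in(0,1)$ there are infinitely many connected, non-complete graphs that are $\alpha$-sensitive equilibria in the add-delete-model, each for some strictly positive $\bm q$.
\end{corollary}
\begin{proof}
Apply the construction to $\bm z=(m-1,-1,\dots,-1)$ for large even $m$. Any $m/2$ of these numbers have sum $\pm m/2$, so $G$ is an equilibrium. It is connected and not complete, and hence $\alpha$-sensitive by the result just quoted.
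\end{proof}

\section{Conclusion}

Nash equilibria of undirected PageRank games can be verified in polynomial time in the two models where a player acts alone. In the deletion-model she can also find her best move in polynomial time. Once a move needs the consent of a second player, verification is coNP-complete.

Our exponents are large, and most of their size comes from the use of a general routine for supermodular maximization. It would be useful to have a direct algorithm for $f_\theta$. The hardness proof stores large integers in $\bm q$, so it does not give hardness in the strong sense. For uniform $\bm q$ two questions about the add-delete-model remain: how hard is verification, and is there a connected equilibrium that is not complete?

\end{document}
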